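# A Short Proof of the Error Bounds for Auto-Regressive Video Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Regressive Video Diffusion Models (AR-VDMs) build a long video one window at a time. Wang et al. (2025) bounded their error in KL divergence and isolated two effects: (i) *history forgetting*, a conditional mutual information, and (ii) *temporal degradation*, a sum of per-step errors. Their proof uses a time-reversed stochastic differential equation, a differential identity for the divergence, and a record of the noisy frames from all earlier steps. We give a proof that needs none of these. Bayes' rule makes the score of an exact denoising step explicit, so the Gaussian log-Sobolev inequality bounds the error of an Euler–Maruyama step directly. One recursion then yields both bounds, for every window, stride, reference set and time grid. We also repair the statement. Its printed assumptions are incompatible, so we weaken the almost sure bound on the frames to a second-moment bound. The discretization error then needs two corrections and the diffusion horizon needs a lower bound. We prove that none of these changes can be omitted.

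## 1 Introduction

An AR-VDM denoises a short window of frames, outputs the finished ones, and slides the window forward. A network trained on short clips can therefore produce videos of any length. Outpainting and FIFO-Diffusion (Kim et al., 2024) are two examples.

This design has two costs: (i) the model may contradict frames that it can no longer see, and (ii) errors pass from each window to the next. The main theorem of Wang et al. (2025, Theorem 1) quantifies both for a general sampler called `Meta-ARVDM`. The sampler is a finite sequence of Gaussian steps. Its analysis, however, passes through continuous time and imports several lemmas from the theory of diffusion samplers.

Here we work with the Gaussian steps themselves. Suppose that $X$ has density $p$ and that $X_+=aX+\sigma Z$, with $Z$ an independent standard Gaussian vector. Bayes' rule gives
$$\nabla_x\log p(x\mid X_+)\big|_{x=X}=\nabla\log p(X)+\frac a\sigma Z .$$
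The sampler replaces this posterior by a Gaussian, and the log-Sobolev inequality bounds the divergence from a Gaussian by the mean squared difference of the scores. Only the two endpoints of the step appear, and the rest is a second-moment estimate.

We make two contributions.

- **A simpler proof.** We prove both bounds of the theorem in four short steps. The only results we quote are textbook rules for KL divergence and the Gaussian log-Sobolev inequality. We assume no lemma about diffusion models.
- **A non-vacuous statement.** No distribution satisfies the printed assumptions, which settles the printed theorem trivially. We therefore prove the bounds under a weaker assumption that can be satisfied. Gaussian examples show that each resulting change to the conclusion is necessary.

## 2 Related Work

**Analyses of Diffusion Samplers.** Continuous-time proofs use Girsanov's theorem with a truncation argument (S. Chen et al., 2023), or a differential inequality for the divergence together with regularity checks (H. Chen et al., 2023). Discrete-time proofs start, as we do, from the chain-rule decomposition of Sohl-Dickstein et al. (2015) and Ho et al. (2020). Li et al. (2023) then compare the two kernels on a typical set.

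The simplest arguments we know are those of Reeves and Pfister (2025) and Wainwright (2026); see also Lu (2026) and Baliga (2026, Lemma 42). The first two treat a different Gaussian update, stop at a positive noise level, and integrate the denoising error or its derivative across each step. Our argument has no derivative or integral in time. It applies directly to the variance-preserving Euler–Maruyama update, down to noise level zero.

Several ingredients are known, and we reprove them where they are used.

- The Bayes form of the reverse kernel is standard; see, for example, F. Chen et al. (2026).
- The expression of a noisy score as a conditional expectation goes back to Stam (1959) and Blachman (1965).
- The comparison of the score at $X$ and at $X_+/a$ is from H. Chen et al. (2023).
- The Fisher information bound for a Lipschitz score appears in Chewi et al. (2024).

In this literature the Gaussian log-Sobolev inequality usually controls the forward process (Conforti et al., 2023). Log-Sobolev inequalities have also been used to assess Laplace approximations of posteriors (Kasprzak et al., 2022). We are not aware of an earlier application to a single reverse step.

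**Analyses of Auto-Regressive Models.** The closest work is Wang et al. (2025). The framework, the error terms, and the identification of history forgetting through the chain rule are theirs. Huang et al. (2025) prove KL guarantees for models that denoise one patch at a time, given the earlier patches.

## 3 Preliminaries: Video Diffusion Models

Let $X_1^0,X_2^0,\ldots\in\mathbb R^d$ be the frames of a random video. Subscripts index frames and superscripts give noise levels. Each frame follows an Ornstein–Uhlenbeck process with drift $-x/2$ and unit diffusion coefficient. The driving noises are independent of each other and of the video. We use only the transition rule
$$X_i^{t+h}=e^{-h/2}X_i^t+\sqrt{1-e^{-h}}\,Z,\tag{1}$$
where $Z$ is a fresh standard Gaussian vector.

The *score* of a positive density $p$ is $\nabla\log p$. Given a score estimate $s$, a reverse Euler–Maruyama step of length $h$ is the kernel
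$$Q_{h,s}(\cdot\mid y)=\mathcal N\big((1+h/2)\,y+h\,s(y),\;hI\big).\tag{2}$$
To *denoise along a grid* $0=t_0<\dots<t_M$ is to apply (2) for $n=M,\ldots,1$, with step $h_n=t_n-t_{n-1}$ and an estimate $s_n$ of the score at $t_n$.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$, and $\gamma$ for the standard Gaussian law in any dimension. The symbol $\lesssim$ hides an absolute constant. The divergence between the laws of $A$ and $\hat A$ is $\mathrm{KL}(A\,\|\,\hat A)$. For a kernel $Q$, we set
$$\mathrm{KL}(A\mid V\,\|\,Q)=\mathbb E\,\mathrm{KL}\big(P_{A\mid V}\,\|\,Q(\cdot\mid V)\big).$$

## 4 The `Meta-ARVDM` Framework

We recall the sampler of Wang et al. (2025). It has a window size $w$, a stride $\Delta\le w$, an initial length $i_0\ge w$, and input and output noise levels $t_j^{\mathrm I},t_j^{\mathrm O}\in[0,T]$ for $1\le j\le w$. We number the auto-regressive (AR) steps $k=0,1,\ldots$, so that step $k$ acts on frames $k\Delta+1,\ldots,k\Delta+w$.

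**Requirement 1.**

- (Boundary) $t_j^{\mathrm O}=0$ for $j\le\Delta$, and $t_j^{\mathrm I}=T$ for $j>w-\Delta$.
- (Circularity) $t_j^{\mathrm I}=t_{j+\Delta}^{\mathrm O}$ for $j\le w-\Delta$.
- (Constant pace) $t_j^{\mathrm I}-t_j^{\mathrm O}=\tau>0$ for all $j$.
- (Causality) The reference frames of step $k$ are among the finished frames $1,\ldots,k\Delta$.

For the true video, define the finished frames and the current window by
$$F_k=X^0_{1:k\Delta},\qquad W_k^t=\big(X_{k\Delta+j}^{\,t_j^{\mathrm O}+t}\big)_{j=1}^w\quad(0\le t\le\tau).$$
Let $R_k$ be the subvector of $F_k$ formed by the reference frames. Call the first $w-\Delta$ frames of $W_k^\tau$ the *buffer* $U_k$. The other $\Delta$ frames, denoted $N_k$, are at level $T$. Requirement 1 gives
$$W_k^\tau=(U_k,N_k),\qquad W_k^0=\big(X^0_{k\Delta+1:(k+1)\Delta},\,U_{k+1}\big).\tag{3}$$

The sampler imitates (3). Its output frames are $Y_i^0$, and hats mark its versions of the other variables.

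**Initialization.** Draw $i_0$ frames from $\gamma$ and denoise them along a grid $(t_n^{\mathrm{init}})$ of $[0,T]$, using estimates $s_n^{\mathrm{init}}$. For each $j\le w-\Delta$, add noise to frame $j$ by (1) until it reaches level $t_j^{\mathrm I}$. These frames form $\hat U_0$.

**AR step $k$.** Draw $\hat N_k\sim\gamma$ and set $\hat W_k^\tau=(\hat U_k,\hat N_k)$. Denoise this window along a grid $(t_n^{\mathrm{ar}})$ of $[0,\tau]$, using estimates $s_n^{\mathrm{ar}}(\cdot,\hat R_k)$. Split the result as $\hat W_k^0=(Y^0_{k\Delta+1:(k+1)\Delta},\hat U_{k+1})$.

## 5 Error Analysis of `Meta-ARVDM`

Let $u_n^{\mathrm{init}}$ be the score of $X_{1:i_0}^{t}$ at $t=t_n^{\mathrm{init}}$. Let $u_{k,n}^{\mathrm{ar}}(\cdot,R_k)$ be the conditional score of $W_k^t$ given $R_k$ at $t=t_n^{\mathrm{ar}}$.

**Assumption 1 (Second moment).** $\mathbb E|X^0_{i+1:i+i_0}|^2\le B^2$ for all $i\ge0$.

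Wang et al. require this bound almost surely.

**Assumption 2 (Lipschitz scores).** At every grid point, including $n=0$, the scores $u_n^{\mathrm{init}}$ and $u_{k,n}^{\mathrm{ar}}(\cdot,R_k)$ exist and are $L$-Lipschitz, where $L\ge1$.

Wang et al. require Lipschitz scores between grid points as well. Their boundedness assumption forces $L\ge1$, by Proposition 2(a) below.

**Assumption 3 (Score error).** For all $k\ge0$,
$$\sum_n h_n^{\mathrm{init}}\big\|(u_n^{\mathrm{init}}-s_n^{\mathrm{init}})(X_{1:i_0}^{t_n^{\mathrm{init}}})\big\|^2\le T\epsilon_{\mathrm{est}}^2,\qquad 
\sum_n h_n^{\mathrm{ar}}\big\|(u_{k,n}^{\mathrm{ar}}-s_n^{\mathrm{ar}})(W_k^{t_n^{\mathrm{ar}}},R_k)\big\|^2\le\tau\epsilon_{\mathrm{est}}^2 .$$

This assumption is unchanged.

Define the noise initialization, score estimation and discretization errors by
$$\begin{aligned}
\mathrm{NIE}&=(i_0d+B^2)e^{-T}, & \mathrm{NIE}_{\mathrm{AR}}&=(\Delta d+B^2)e^{-T},\\
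\mathrm{SEE}&=T\epsilon_{\mathrm{est}}^2, & \mathrm{SEE}_{\mathrm{AR}}&=\tau\epsilon_{\mathrm{est}}^2,\\
\mathrm{DE}&=\sum_n\big[i_0dL^2(h_n^{\mathrm{init}})^2+B^2(h_n^{\mathrm{init}})^3\big], & \mathrm{DE}_{\mathrm{AR}}&=\sum_n\big[wdL^2(h_n^{\mathrm{ar}})^2+B^2(h_n^{\mathrm{ar}})^3\big].
\end{aligned}$$
The history forgetting error is the mutual information between the output and the past, given the input:
$$\mathrm{HF}_k=I\big(W_k^0;F_k\mid R_k,W_k^\tau\big).$$

**Theorem 1.** *Let $T\ge1$ and $K\ge1$. Under Requirement 1 and Assumptions 1–3,*
$$\mathrm{KL}\big(X^0_{1:K\Delta}\,\|\,Y^0_{1:K\Delta}\big)\le\mathrm{IE}+\sum_{k=1}^K\mathrm{ARE}_k,\tag{4}$$
*where*
$$\mathrm{IE}\lesssim\mathrm{NIE}+\mathrm{SEE}+\mathrm{DE},\qquad \mathrm{ARE}_k\lesssim\mathrm{NIE}_{\mathrm{AR}}+\mathrm{SEE}_{\mathrm{AR}}+\mathrm{DE}_{\mathrm{AR}}+\mathrm{HF}_k .$$
*If there are no reference frames, then also*
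$$\mathrm{KL}\big(X^0_{K\Delta+1:(K+1)\Delta}\,\|\,Y^0_{K\Delta+1:(K+1)\Delta}\big)\lesssim\mathrm{IE}+K\big[\mathrm{NIE}_{\mathrm{AR}}+\mathrm{SEE}_{\mathrm{AR}}+\mathrm{DE}_{\mathrm{AR}}\big].\tag{5}$$

Appendix A contains the proof.

**Relation to the original statement.** Wang et al. write (4) as an equality whose terms are specified only by upper bounds. That form follows by subtracting the slack from $\mathrm{ARE}_K$. Their history contains noisy frames in addition to $F_k$, so their $\mathrm{HF}_k$ is at least ours.

Their discretization errors are $wdL^2\sum_nh_n^2$ in both stages. Ours agree with these up to a constant whenever $i_0\lesssim w$ and $B^2\max_nh_n\lesssim wdL^2$. This holds, for example, when $i_0=w$, the pixels have bounded mean square, and the steps are at most one. They also state no lower bound on $T$. The next result accounts for each difference.

**Proposition 2.**

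*(a) If $X^0_{1:i_0}$ is almost surely bounded and $t>0$, then the score of $X^t_{1:i_0}$ has Lipschitz constant at least $1/(1-e^{-t})$. Hence no finite $L$ works for all $t\in(0,T]$, and Assumptions 1 and 2 of Wang et al. cannot both hold.*

*(b) Theorem 1 is false without the terms $B^2h_n^3$, even for $i_0=w$ and any fixed step size $h\le1$.*

*(c) Theorem 1 is false if $i_0$ is replaced by $w$ in $\mathrm{DE}$.*

*(d) Theorem 1 is false if all $T>0$ are allowed.*

Appendix B contains the proof. By (a), the printed theorem holds vacuously, and Theorem 1 is its counterpart for data with bounded second moment. The cubic term is already in the Euler–Maruyama bound of H. Chen et al. (2023). It comes from freezing the linear drift, a contribution omitted in Step 3 of Wang et al. (2025, Appendix B.1).

**Relation to the original proof.** The table shows what replaces each part of that argument.

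| Task | Wang et al. (2025) | This paper |
|---|---|---|
| Exact denoising step | Time reversal of an SDE | Bayes' rule |
| Error of one step | Imported formula for the time derivative of KL, under regularity conditions | Gaussian log-Sobolev inequality |
| Change of the score | Two imported lemmas and an integral in time | Integration by parts and one projection |
| Fresh noise | Imported mixing lemma | KL between two Gaussians |
| AR structure | Two families of history sets, and a separate recursion for (5) | One recursion for (4) and (5) |

The log-Sobolev inequality is a classical fact about a single Gaussian measure. It is equivalent to the exponential decay of KL along the forward process, on which the imported mixing lemma already rests. It therefore adds no prerequisite to those of the original proof.

## 6 Conclusion

Both error bounds for `Meta-ARVDM` follow from a one-step estimate and one recursion. Keeping the finished frames in the recursion produces history forgetting, and discarding them produces temporal degradation. Like the original, our bounds need Lipschitz scores, although only at the grid points. We have not revisited the separate lower bound of Wang et al. on history forgetting.

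## Appendix A. Proof of Theorem 1

The two classical results that we use, Lemmas 4 and 5, are stated in Appendix C.

### A.1 Proof of Eqn. (4)

We bound in turn one Euler–Maruyama step, a denoising run, the fresh noise and initialization, and an AR step.

**Step 1: Bounding one Euler–Maruyama step.**

**Proposition 3.** *Let $h>0$, $a=e^{-h/2}$ and $\sigma=\sqrt{1-a^2}$. Let $X\in\mathbb R^D$ satisfy $\mathbb E|X|^2\le m+D$ with $m\ge0$, and let $X_+=aX+\sigma Z$ with $Z\sim\gamma$ independent of $X$. Suppose that $X$ and $X_+$ have $L$-Lipschitz scores $u$ and $v$, where $L\ge1$. Then for every measurable $s$,*
$$\mathrm{KL}(X\mid X_+\,\|\,Q_{h,s})\lesssim h\,\|v(X_+)-s(X_+)\|^2+DL^2h^2+mh^3 .$$

*Proof.* Let $p$ be the density of $X$. Given $X_+=y$, the density of $X$ is proportional to $p(x)\exp(-|y-ax|^2/(2\sigma^2))$. Its score minus the score of $Q_{h,s}(\cdot\mid y)$ is
$$u(x)+\frac{a(y-ax)}{\sigma^2}+\frac{x-(1+h/2)y}{h}-s(y).$$
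Apply Lemma 5 for each $y$, average over $y$, and substitute $X_+=aX+\sigma Z$. This gives
$$\mathrm{KL}(X\mid X_+\,\|\,Q_{h,s})\le\frac h2\,\big\|u(X)-s(X_+)+\alpha X-\beta Z\big\|^2,\tag{6}$$
where
$$\alpha=\frac{1-(1+h/2)a}{h},\qquad \beta=\frac{\sigma^2-ah}{h\sigma}+\frac\sigma2 .$$

*The linear terms.* Note that $1-a\le\sigma^2\le\sigma\le\sqrt h$. From $1-h/2\le a\le(1+h/2)^{-1}$ we get $0\le\alpha\le\min\{h/4,1/h\}\le\sqrt h$. Since $\sigma^2=2a\sinh(h/2)\ge ah$, we have $0\le\sigma^2-ah\le h(1-a)\le h\sigma^2$, so $0\le\beta\le\frac32\sqrt h$. Therefore
$$\|\alpha X-\beta Z\|\le\tfrac h4\sqrt m+\tfrac52\sqrt{Dh}.\tag{7}$$

*The scores.* As $u$ is Lipschitz and $\mathbb E|X|^2<\infty$, both $\nabla p=pu$ and $\operatorname{div}(pu)=p\,(|u|^2+\operatorname{div}u)$ are integrable. The latter thus integrates to zero, so $\|u(X)\|^2=-\mathbb E\operatorname{div}u(X)\le DL$. Likewise $\|v(X_+)\|^2\le DL$.

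The density of $X_+$ is $p_+(y)=\int p(x)\varphi(y-ax)\,\mathrm dx$, where $\varphi$ is the density of $\mathcal N(0,\sigma^2I)$. Integration by parts gives $a\nabla p_+(y)=\int\nabla p(x)\varphi(y-ax)\,\mathrm dx$, that is,
$$a\,v(X_+)=\mathbb E[u(X)\mid X_+].$$
Hence $a\,v(X_+)$ is at least as close to $u(X)$ in mean square as any other function of $X_+$. Comparing it with $a\,u(X_+/a)$, we obtain
$$\begin{aligned}
\|u(X)-v(X_+)\|&\le\|u(X)-a\,u(X_+/a)\|+(1-a)\|v(X_+)\|\\
&\le a\,\|u(X)-u(X+\sigma Z/a)\|+(1-a)\big(\|u(X)\|+\|v(X_+)\|\big)\\
&\le L\sigma\sqrt D+2(1-a)\sqrt{DL}\;\le\;3L\sqrt{Dh}.
\end{aligned}\tag{8}$$

By (7) and (8), the norm in (6) is at most $\|v(X_+)-s(X_+)\|+6L\sqrt{Dh}+\frac h4\sqrt m$. Squaring proves the claim. ∎

**Step 2: Bounding a denoising run.**

Let $V_0,\ldots,V_M\in\mathbb R^D$ follow (1) with steps $h_1,\ldots,h_M$. Suppose that each $V_n$ has an $L$-Lipschitz score $u_n$ and that $\mathbb E|V_n|^2\le m+D$. Let $Q$ be the kernel that denoises along this grid. A Markov chain read backwards is still Markov, so Lemma 4(i)–(ii) and Proposition 3 give
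$$\begin{aligned}
\mathrm{KL}(V_0\mid V_M\,\|\,Q)&\le\sum_n\mathrm{KL}(V_{n-1}\mid V_n\,\|\,Q_{h_n,s_n})\\
&\lesssim\sum_n\Big[h_n\|(u_n-s_n)(V_n)\|^2+DL^2h_n^2+mh_n^3\Big].
\end{aligned}\tag{9}$$

For the initialization, take $V_n=X_{1:i_0}^{t_n^{\mathrm{init}}}$, $D=i_0d$ and $m=B^2$.

For AR step $k$, condition on $R_k$ and take $V_n=W_k^{t_n^{\mathrm{ar}}}$. All frames of the window advance at the same pace, with noise independent of $(R_k,W_k^0)$, so this chain follows (1). Here $D=wd$ and $m=\mathbb E\big[|X^0_{k\Delta+1:k\Delta+w}|^2\mid R_k\big]$. Since $w\le i_0$, we have $\mathbb Em\le B^2$, and we average (9) over $R_k$.

Write $Q^{\mathrm{init}}$ and $Q_k^{\mathrm{ar}}$ for the two denoising kernels. Assumption 3 now yields
$$\mathrm{KL}\big(X^0_{1:i_0}\mid X^T_{1:i_0}\,\|\,Q^{\mathrm{init}}\big)\lesssim\mathrm{SEE}+\mathrm{DE},\qquad
\mathrm{KL}\big(W_k^0\mid R_k,W_k^\tau\,\|\,Q_k^{\mathrm{ar}}\big)\lesssim\mathrm{SEE}_{\mathrm{AR}}+\mathrm{DE}_{\mathrm{AR}}.\tag{10}$$

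**Step 3: Bounding the fresh noise and the initialization.**

Let $J$ be a block of $r\le i_0$ consecutive frames. Let $S$ be any function of the clean video and of the noise of frames outside $J$. Given $(S,X_J^0)$, the law of $X_J^T$ is $\mathcal N(e^{-T/2}X_J^0,(1-e^{-T})I)$. By Lemma 4(iii) and the formula for the divergence between Gaussians,
$$\begin{aligned}
\mathrm{KL}(X_J^T\mid S\,\|\,\gamma)&\le\mathrm{KL}(X_J^T\mid S,X_J^0\,\|\,\gamma)\\
&=\tfrac12e^{-T}\,\mathbb E|X_J^0|^2+\tfrac{rd}2\big[-e^{-T}-\log(1-e^{-T})\big]\le(rd+B^2)e^{-T}.
\end{aligned}\tag{11}$$
The last inequality uses $T\ge1$ and $-\log(1-x)\le2x$ on $[0,1/2]$.

Set $\mathrm{IE}=\mathrm{KL}(U_0\,\|\,\hat U_0)$. The two buffers arise by applying the same noising kernel to the true and the generated initial frames. Lemma 4(i)–(ii), (10) and (11) therefore give
$$\mathrm{IE}\le\mathrm{KL}(X^T_{1:i_0}\,\|\,\gamma)+\mathrm{KL}\big(X^0_{1:i_0}\mid X^T_{1:i_0}\,\|\,Q^{\mathrm{init}}\big)\lesssim\mathrm{NIE}+\mathrm{SEE}+\mathrm{DE}.$$

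**Step 4: Deriving and iterating the recursion.**

Put $\mathcal E=\mathrm{NIE}_{\mathrm{AR}}+\mathrm{SEE}_{\mathrm{AR}}+\mathrm{DE}_{\mathrm{AR}}$. Let $C_k$ be any subvector of $F_k$ that contains $R_k$. Given $(\hat C_k,\hat U_k)$, the sampler draws $\hat N_k$ from $\gamma$ and then $\hat W_k^0$ from $Q_k^{\mathrm{ar}}(\cdot\mid\hat R_k,\hat W_k^\tau)$. Hence, for an absolute constant $c$,
$$\begin{aligned}
\mathrm{KL}(C_k,W_k^0\,\|\,\hat C_k,\hat W_k^0)
&\le\mathrm{KL}(C_k,U_k\,\|\,\hat C_k,\hat U_k)+\mathrm{KL}(N_k\mid C_k,U_k\,\|\,\gamma)+\mathrm{KL}(W_k^0\mid C_k,W_k^\tau\,\|\,Q_k^{\mathrm{ar}})\\
&\le\mathrm{KL}(C_k,U_k\,\|\,\hat C_k,\hat U_k)+c\,\mathcal E+I(W_k^0;C_k\mid R_k,W_k^\tau).
\end{aligned}\tag{12}$$
The first line is Lemma 4(i)–(ii). The second uses (11) for the middle term, and Lemma 4(iii) with (10) for the last.

Take $C_k=F_k$. The mutual information is then $\mathrm{HF}_k$, and (3) gives $(F_k,W_k^0)=(F_{k+1},U_{k+1})$. Since $F_0$ is empty, the recursion starts from $\mathrm{IE}$ and $\mathrm{HF}_0=0$. Iterate (12) over $k=0,\ldots,K-1$ and discard $U_K$:
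$$\mathrm{KL}(F_K\,\|\,\hat F_K)\le\mathrm{IE}+cK\mathcal E+\sum_{k=1}^{K-1}\mathrm{HF}_k .$$
This proves (4) with $\mathrm{ARE}_k=c\,\mathcal E+\mathrm{HF}_k$. ∎

### A.2 Proof of Eqn. (5)

Without reference frames we may take $C_k$ empty in (12), and the mutual information vanishes. By (3), $U_{k+1}$ is a subvector of $W_k^0$. Iterating over $k=0,\ldots,K$ with Lemma 4(i) gives
$$\mathrm{KL}(W_K^0\,\|\,\hat W_K^0)\le\mathrm{IE}+c(K+1)\mathcal E\le\mathrm{IE}+2cK\mathcal E .$$
The clip $X^0_{K\Delta+1:(K+1)\Delta}$ is a subvector of $W_K^0$, so (5) follows. ∎

## Appendix B. Proof of Proposition 2

This appendix is not used in the proof of Theorem 1.

**(a)** Differentiating the density of $X^t=X^t_{1:i_0}$ shows that its score at $x$ is
$$\frac{e^{-t/2}\,\mathbb E[X^0\mid X^t=x]-x}{1-e^{-t}}.$$
The conditional expectation is bounded, so letting $|x|\to\infty$ gives the claim.

In the remaining parts, $d=\Delta=K=1$, the frames are independent, and there are no reference frames. Thus $\mathrm{HF}_k=0$.

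**(b)** Take $w=i_0=1$, frames with law $\mathcal N(\mu,1)$ for $\mu>0$, exact scores, and constant steps $h\le1$. Then $L=1$ and $B^2=1+\mu^2$. The step from level $nh$ is
$$y\mapsto(1-h/2)\,y+he^{-nh/2}\mu+\sqrt h\,Z .$$
So $Y_1^0$ is Gaussian, with variance at most $1/(1-h/4)\le4/3$ and mean at most
$$\mu h\sum_{n\ge1}(1-h/2)^{n-1}e^{-nh/2}=\kappa\mu,\qquad \kappa=\frac{h}{e^{h/2}-1+h/2}<1 .$$
Hence $\mathrm{KL}(X_1^0\,\|\,Y_1^0)\ge\frac38(1-\kappa)^2\mu^2$. Fix $h$ and let $\mu=T\to\infty$. This lower bound has order $T^2$, whereas the upper bound without the cubic terms is $O(T)$.

**(c)** Take $w=2$, an even integer $T$, input levels $(T/2,T)$, unit steps, and frames with law $\mathcal N(0,\lambda)$ for $0<\lambda\le1/20$. Then $L=1/\lambda$ and $B^2=\lambda i_0$. The variance $\nu_t=1-(1-\lambda)e^{-t}$ at level $t$ satisfies $\nu_1<2/3<\nu_t$ for $t\ge2$.

Use exact scores with one exception. In the last initialization step, add $i_0$ to the first coordinate of the score on the set $A=\{y:|y|^2>5i_0/6\}$.

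At level 1, the true and the generated frames are both centered isotropic Gaussians. The true variance is below $2/3$ and the generated variance is at least $1$. By Chernoff's bound, $A$ has true probability at most $e^{-bi_0}$ and generated probability at least $1-e^{-bi_0}$, for an absolute $b>0$. In particular, Assumption 3 holds with $\epsilon_{\mathrm{est}}^2=i_0^2e^{-bi_0}$.

Each later operation multiplies the first frame by $e^{-T/4}$ or by some $3/2-1/\nu_t\ne0$, and adds Gaussian noise. Thus
$$Y_1^0=G+\rho\,i_0\mathbf 1_A ,$$
where the indicator is evaluated at the generated frames at level 1, $G$ is Gaussian, and $\rho\ne0$. Neither $\rho$ nor the law of $G$ depends on $i_0$.

For large $i_0$ it follows that $\Pr(|Y_1^0|\le1)\le2e^{-bi_0}$, while $\Pr(|X_1^0|\le1)\ge1/2$. Data processing gives $\mathrm{KL}(X_1^0\,\|\,Y_1^0)\ge bi_0/2-2$. With $w$ in place of $i_0$ in $\mathrm{DE}$, the upper bound would be $O\big(i_0(e^{-T}+\lambda T)\big)$ plus a term bounded in $i_0$. Choosing $T$ large, then $\lambda$ small, then $i_0$ large gives a contradiction.

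**(d)** Take $w=i_0=1$, frames with law $\mathcal N(0,\lambda)$ for $0<\lambda<1$, exact scores, and a single step in each stage. As $T\to0$, the divergence tends to $\frac12(\lambda-1-\log\lambda)$, while the upper bound tends to at most an absolute constant. Taking $\lambda$ small gives a contradiction. ∎

## Appendix C. Supporting Lemmas

**Lemma 4** (see Polyanskiy and Wu, 2025, Chapters 2–4). *The following hold for random vectors, with both sides taking values in $[0,\infty]$.*

*(i) Data processing: applying the same kernel to two laws does not increase their KL divergence. In particular, discarding coordinates does not increase it.*

*(ii) Chain rule: if $\hat A$ has conditional law $Q(\cdot\mid\hat V)$ given $\hat V$, then*
$$\mathrm{KL}(V,A\,\|\,\hat V,\hat A)=\mathrm{KL}(V\,\|\,\hat V)+\mathrm{KL}(A\mid V\,\|\,Q).$$

*(iii) Extra conditioning: if the kernel $Q$ depends only on $V$, then*
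$$\mathrm{KL}(A\mid V,C\,\|\,Q)=I(A;C\mid V)+\mathrm{KL}(A\mid V\,\|\,Q).$$

**Lemma 5** (Gaussian log-Sobolev inequality; Gross, 1975). *Let $q$ be the density of $\mathcal N(\mu,hI)$ on $\mathbb R^D$. Every positive $C^1$ probability density $\pi$ satisfies*
$$\mathrm{KL}(\pi\,\|\,q)\le\frac h2\int|\nabla\log\pi(x)-\nabla\log q(x)|^2\,\pi(x)\,\mathrm dx .$$
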